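\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\Rand}{\mathrm{Rand}}
\newcommand{\Rstar}{\mathcal R^\star}
\newcommand{\ind}{\mathbf 1}

\title{ERM-Oracle Complexity of Littlestone Classes\\ under the Best Selection Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online learning through an ERM oracle costs $2^{\Omega(d)}$ mistakes on classes of Littlestone dimension $d$ when the oracle chooses adversarially among the consistent concepts. Li (2026) showed, for thresholds in the transductive protocol, that this selection rule matters and that randomization can stand in for a good rule. We determine what the best rule achieves for arbitrary Littlestone classes in the standard protocol. One deterministic, memoryless rule lets a randomized learner that does not know the class make $O(d)$ expected mistakes and $O(d\log T)$ expected calls in $T$ rounds. No rule does much better: mistakes plus calls are $\Omega(d\log T/(\log\log T)^2)$ in expectation whenever $36(\log\log T)^2\le d\le\sqrt T$, and $\Omega(2^d)$ at unbounded horizon. Randomization is indispensable. Under every rule, a deterministic learner pays $\min\{T,2^d\}$ on a family on which a randomized learner pays at most $3d+3$. Finally, no regularizer can replace our rule. If the oracle minimizes a regularizer, or samples from the posterior of a prior on the class, then $\Omega(\min\{T,2^d\})$ expected mistakes are unavoidable for every finite query budget, even when the regularizer or prior is tailored to the class.
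\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner that knows a concept class of Littlestone dimension $d$ can predict any realizable sequence with $d$ mistakes \cite{Lit88}. A learner that reaches the class only through an ERM oracle, which returns some concept consistent with a submitted sample, is much worse off. It can manage with $2^{O(d)}$ mistakes and calls \cite{AAD23,KS24}, and Attias, Hanneke and Ramaswami \cite{AHR25} (henceforth AHR25) proved that $\Omega(2^d)$ mistakes are necessary. That lower bound lets an adversary decide which consistent concept is returned. An actual solver decides through a regularizer, a prior or some other bias, and its designer is free to choose this bias. How much of the exponential cost is due to the ERM interface, and how much to the adversary?

AHR25 also asked whether randomized learners are provably stronger than deterministic ones in this model. Li \cite{Li26} found that the two questions are linked. For transductive learning of thresholds on an unknown order of $T$ points, a deterministic learner pays about $T$ mistakes plus calls if the oracle returns the smallest consistent prefix, but only $O(\log T)$ if it returns the median one. A randomized learner pays $O(\log T)$ in either case. Li concluded that randomization substitutes for a favourable \emph{selection rule}, and asked which rules are favourable and what happens for arbitrary Littlestone classes in the non-transductive protocol. We study that general setting and allow the rule to be chosen in the learner's favour.

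\paragraph{One rule removes the exponential cost for every class.}
Theorem~\ref{thm:upper} gives a single legal, deterministic, memoryless rule under which every class of dimension $d$ is learned with $O(d)$ expected mistakes and $O(d\log T)$ expected calls. The mistake bound is within a constant factor of what full knowledge of the class would give.

\paragraph{No rule does much better.}
A friendly oracle can use its choice of concept to send messages, so a lower bound for all rules has to survive arbitrary cooperation between oracle and learner. Theorem~\ref{thm:rand} is such a bound. It shows that $d\log T$ is the right total cost up to a factor $(\log\log T)^2$. It also shows that no rule gives a total cost that is subexponential in $d$ and independent of $T$.

\paragraph{Randomization and selection are both needed.}
For thresholds either resource is enough. For Littlestone classes neither is. Randomization alone fails by AHR25, and Theorem~\ref{thm:det} shows that selection alone fails too. The same theorem answers the question of AHR25 with no assumption on the oracle. Its exponential gap persists when the deterministic learner is given the best rule and the randomized learner the worst.

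\paragraph{Regularizers and priors are not favourable.}
The usual way to choose among consistent concepts is to rank the class in advance, possibly at random, and return the first consistent concept. Theorem~\ref{thm:priority} shows that the exponential mistake bound survives every such oracle, including those whose rankings are designed for the class.

\paragraph{Contributions.}
Write $M$ for the number of mistakes and $Q$ for the number of calls.
\begin{enumerate}[leftmargin=2em]
\item \textbf{A universal favourable rule (Theorem~\ref{thm:upper}).} Under one rule, $\E M\le33d+1$ and $\E Q=O(d\log T)$ for all classes of dimension at most $d$.
\item \textbf{A separation under every rule (Theorem~\ref{thm:det}).} On one family, deterministic learners have $M+Q\ge\min\{T,2^d\}$, while a randomized learner has $\E[M+Q]\le3d+3$.
\item \textbf{A nearly matching randomized lower bound (Theorem~\ref{thm:rand}).} Under every rule, $\E[M+Q]=\Omega(d\log T/(\log\log T)^2)$ in the range stated in the abstract.
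\item \textbf{Failure of all regularizers and priors (Theorem~\ref{thm:priority}).} Under these oracles, $\E M=\Omega(\min\{T,2^d\})$ for any finite bound on the number and size of the queries.
\end{enumerate}

\paragraph{Techniques.}
The upper bound uses a potential defined by fractional covers of the version space. The two lower bounds for all rules share a reduction. After a random relabeling of a large domain, the oracle's messages say almost nothing about the next point, and the learner is left with an online hitting-set game on the concepts it has received. For randomized learners we construct a hard instance of this game with about $\log\log T$ interleaved time scales. The last theorem rests on a counting argument: a ranking of $N$ concepts holds $O(N\log N)$ bits, whereas a class of small Littlestone dimension can contain $\Omega(N^2)$ independent hard problems.

\paragraph{Organization.}
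Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:upper}--\ref{sec:priority} outline the four arguments. Section~\ref{sec:cons} draws consequences and Section~\ref{sec:open} lists what remains open. Appendices~\ref{app:upper}--\ref{app:priority} contain the full proofs.

\subsection{Related work}

\emph{Oracle-based online learning.} Besides the works above, Attias, Hanneke and Ramaswami \cite{AHR26} study regret under a query budget. Wu \cite{Wu26} proves that polynomially many weighted-ERM calls cannot recover the halving bound in the transductive protocol. Wu's oracle breaks ties lexicographically, and the paper makes no claim about class-dependent rules. To our knowledge, all earlier ERM lower bounds in this line of work that exceed the Littlestone bound either fix the rule or let the adversary pick it. In multiclass PAC learning, the difference between good and bad ERM rules goes back to Daniely et al.\ \cite{DSBS15}.

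\emph{Predicting with few concepts.} Hanneke, Livni and Moran \cite{HLM21} show that a \emph{known} class can be learned with $O(d)$ mistakes by majority votes, with a margin, of as many concepts as a constant times the dual VC dimension. Chase and Mehalel \cite{CM26} obtain $O(d\log T)$ mistakes with a randomized proper learner, and a matching lower bound for proper learners. Our upper bound uses the minimax dichotomy of \cite{HLM21}, which \cite{CM26} also uses. What we add there is a vote that is consistent with the sample and determined by the version space, together with a way to obtain it from a memoryless oracle. Our lower bounds allow arbitrary improper predictors.

\emph{Other borrowed ideas.} Isolating a hypothesis by random constraints is a classical idea \cite{VV86,BCG96}. Our hitting-set game is online set cover \cite{AAA09} with optimum one. Batches that defeat every small collection are used for that problem in \cite{DN26}. Repeated random halving of the surviving experts bounds the number of subscriptions in \cite{Sub26}. The new difficulty here is to keep both the horizon and the Littlestone dimension small. Playing the number of orderings against the number of edges of a sparse hypergraph is due to Ne\v{s}et\v{r}il and R\"odl \cite{NR78}, and our removal of advice is in the spirit of presampling \cite{Unr07}.

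\section{Model and conventions}
\label{sec:model}

Logarithms are base $2$ and $[n]=\{1,\dots,n\}$. The domain is $X=\N=\{1,2,\dots\}$ unless we say otherwise. A class defined on a finite set is placed on an initial segment of $\N$ and extended by zeros. Let $\mathcal F_d$ be the family of nonempty classes $C\subseteq\{0,1\}^X$ with $\Ldim(C)\le d$. Recall that $\Ldim(C)$ is the optimal mistake bound of a deterministic learner that knows $C$, and that $\Ldim(C)\le\log|C|$ by halving \cite{Lit88}. For a finite sample $S\subseteq X\times\{0,1\}$, the \emph{version space} $C_S$ is the set of concepts consistent with $S$. We abbreviate $C_{\{(x,y)\}}$ to $C_{x,y}$.

\paragraph{Protocol.} An \emph{instance} consists of a class $C$, a target $c^\star\in C$ and points $x_1,\dots,x_T$, with repetitions allowed. It is fixed before any randomness is drawn. The learner knows $X$, $T$ and the family of possible classes, but not the instance. In round $t$ it sees $x_t$, makes any number of oracle calls, predicts, and is then told $c^\star(x_t)$.

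\paragraph{Oracles.} A consistency-type ERM oracle receives a finite set $S$. It returns a member of $C_S$ as a full label vector, or $\bot$ if $C_S=\varnothing$. A \emph{selection rule} is a function $\mathcal R(S,C)$ that is such an oracle for every $C$. As in \cite{Li26}, the rule is announced first, the learner is chosen next and the instance last. We define
\[
\Det(d,T)=\inf_{\mathcal R}\ \inf_{\text{deterministic learners}}\ \sup_{\text{instances with }C\in\mathcal F_d}(M+Q),
\]
and $\Rand(d,T)$ in the same way with randomized learners and $\E[M+Q]$.

\paragraph{Priority oracles.} A \emph{priority oracle} attaches to each finite class $C$ a random sequence $\prec_1,\prec_2,\dots$ of linear orders on $C$, with any joint law. It answers the $i$th call with the $\prec_i$-first member of $C_S$, or with $\bot$. Taking one fixed order gives ERM with an arbitrary class-dependent regularizer. Ordering $C$ by fresh exponential clocks of rates $\pi(c)$ gives posterior sampling from a prior $\pi$ with support $C$. The minimal-prefix, maximal-prefix and global-median rules of \cite{Li26} are priority oracles. The feasible-median rule is not. A learner has \emph{budget} $q$ if it always makes at most $q$ calls, each on at most $q$ examples.

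\section{Main results}
\label{sec:results}

\begin{theorem}[A universal favourable rule]
\label{thm:upper}
There is a selection rule $\Rstar$, defined for all classes of finite Littlestone dimension, such that the following hold on $\mathcal F_d$ for all $d\ge1$ and $T\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item A randomized learner has $\E M\le33d+1$ and $\E Q=O(d\log T)$.
\item A deterministic learner has $M\le33d$ and $Q=O(d2^d)$, with at most $33d+1$ examples per query.
\item If the domain is instead a finite set with $|X|\ge2$, a deterministic learner has $M=O(d+\log|X|)$ and $Q=O(d\log|X|)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Separation under every rule]
\label{thm:det}
For every $d\ge1$ there is a finite family $\mathcal D_d\subseteq\mathcal F_d$ with the following properties for all $T$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every selection rule and every deterministic learner, some instance with $C\in\mathcal D_d$ has $M+Q\ge\min\{T,2^d\}$.
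\item One randomized learner has $\E M\le d+1$ and $\E Q\le2d+2$ on every instance with $C\in\mathcal D_d$, under every selection rule.
\end{enumerate}
\end{theorem}

\begin{theorem}[Randomized lower bound under every rule]
\label{thm:rand}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $T$ is sufficiently large and $36(\log\log T)^2\le d\le\sqrt T$, then
\[
\Rand(d,T)\ \ge\ \frac{c\,d\log T}{(\log\log T)^2}.
\]
\item If $d\ge3$ and $\log T\ge2\cdot4^d$, then $\Rand(d,T)\ge2^d/28$.
\end{enumerate}
\end{theorem}

A learner that never calls pays at most $T$, so these theorems combine as follows.

\begin{corollary}
\label{cor:main}
We have $\min\{T,2^d\}\le\Det(d,T)\le\min\{T,O(d2^d)\}$. In the range of Theorem~\ref{thm:rand}(a), $\Rand(d,T)=d(\log T)^{1-o(1)}$. In particular, for $T=2^d$,
\[
\Det(d,T)=T,\qquad \Rand(d,T)=(\log T)^{2-o(1)}.
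\]
\end{corollary}

\begin{theorem}[Regularizers and priors]
\label{thm:priority}
Let $d\ge3$, $T\ge2$ and $q\ge1$. For every priority oracle and every randomized learner with budget $q$, there is an instance with a finite class $C\in\mathcal F_d$ on which
\[
\E M\ \ge\ \tfrac13\bigl(\min\{T,2^{d-2}\}-1\bigr).
\]
\end{theorem}

Table~\ref{tab:rules} compares the three kinds of oracle.

\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
\toprule
Oracle & Deterministic & Randomized (expected) & Reference\\
\midrule
Worst rule & $2^{\Theta(d)}$ & $2^{\Theta(d)}$ & \cite{AAD23,KS24,AHR25}\\
Best priority oracle & $2^{\Theta(d)}$ & $2^{\Theta(d)}$ & Thm.~\ref{thm:priority}\\
Best rule & between $2^d$ and $O(d2^d)$ & $d(\log T)^{1-o(1)}$ & Cor.~\ref{cor:main}\\
\bottomrule
\end{tabular}
\caption{Worst-case value of $M+Q$ on $\mathcal F_d$ for $T\ge2^d$. The middle row concerns learners with a finite budget. The lower bound in the last randomized entry assumes the range of Theorem~\ref{thm:rand}(a).}
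\label{tab:rules}
\end{table}

\section{The favourable rule}
\label{sec:upper}

\paragraph{A committee in place of the median.} The median threshold is useful because each of its errors halves the version space. A general version space $V$ need not contain such a concept, but it contains a list of concepts with a similar property. Cover $V$ fractionally by subclasses, charge $32^{\Ldim(W)}$ per unit of a subclass $W$, and let $\Psi(V)$ be the infimum of the total charge. Then $1\le\Psi(V)\le32^d$. Lemma~\ref{lem:committee} finds a list in $V$ such that any example contradicting more than a quarter of the list reduces $\Psi$ by a constant factor. The majority of $O(\log T)$ random members is as good as the whole list for $T$ rounds, and it is redrawn only after a mistake.

\paragraph{Retrieving the committee.} An oracle with its own coins could simply return a random member of the list for $C_S$. A deterministic oracle must be told which member to return. The learner tells it by adding one point to the sample, whose position encodes the index (Lemma~\ref{lem:retrieve}). This step is a coding device. We do not claim that $\Rstar$ is efficiently computable.

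\section{The deterministic separation}
\label{sec:det}

\paragraph{Messages do not help.} Index the concepts by a set $H$ of \emph{names}, and let the \emph{type} of a point be the set of names that label it $1$. Let $K$ be the set of names returned so far. Suppose a type $A$ contains $K$ but not the target. Points of type $A$ have label $0$ and points of type $H$ have label $1$, yet every known concept labels both kinds $1$. Beyond the known vectors, each answer conveys at most $\log(|H|+1)$ bits. If both types have very many randomly placed copies, these bits cannot tell them apart. On a constant fraction of such points the learner must therefore call or err (Lemma~\ref{lem:generic}).

\paragraph{The two learners.} Let $|H|=2^d$ and let every subset be a type. Against a deterministic learner the adversary plays $A=K$ in every round, until all concepts have been returned. A randomized learner adds random points with label $1$ to its queries. This isolates a random surviving concept and leaves the oracle almost no choice.

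\section{The randomized lower bound}
\label{sec:rand}

\paragraph{One time scale.} An oblivious adversary does not know $K$. It can instead eliminate a random half of the surviving names and then present \emph{every} set of at most $3b$ eliminated names. One of these sets usually contains $K$, unless the learner has made about $b$ calls. Repeating this $b$ times forces cost $\Omega(b)$ at dimension $\log b+O(1)$. It takes $2^{O(b^2)}$ rounds, so it yields only $\sqrt{\log T}$.

\paragraph{Many time scales.} To reach $\log T$, names that were eliminated long ago must be cheap to include in a type. We split a name into $\ell$ slots of $2,4,\dots,2^\ell$ bits, and release the target's bits in all slots in parallel over $2^\ell$ steps. A name received about $2^{\ell-j}$ steps ago is probably wrong already in slot $j$, so it lies in an eliminated set described by $O(2^j)$ bits. All known names then fit in a type described by $O(\ell2^\ell)$ bits. We chain many such epochs. Letting each eliminated set also fix some slots of later epochs keeps the Littlestone dimension at $O(\ell)$ per epoch.

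\section{Regularizers and priors}
\label{sec:priority}

Let the names be points of a finite affine plane, and place an independent hard problem on each line. Two lines share at most one name, so the Littlestone dimension barely grows. At each stage of a hard problem, most surviving names are decoys with random labels, and a small fraction carry the true label. The lines far outnumber the bits in the oracle's rankings, so on a typical line the first consistent names should be decoys.

The obstacle is that the learner also sees data from other lines, and the rankings could encode combinations of data across lines. Lemma~\ref{lem:advice} shows that such encodings are useless to an algorithm that inspects a bounded number of concepts.

\section{Consequences: transductive learning and stronger interfaces}
\label{sec:cons}

\paragraph{All VC classes in the transductive protocol.} Suppose, as in \cite{Li26}, that the domain is the set of $T$ announced points. A class of VC dimension $v\ge1$ on it has at most $(T+1)^v$ concepts. Theorem~\ref{thm:upper}(c) then gives a deterministic learner with $O(v\log T)$ mistakes and $O(v\log^2T)$ calls. Up to a logarithmic factor in the calls, Li's feasible-median result thus extends to every VC class.

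A consistency query is also a weighted-ERM query with weights in $\{-1,0,1\}$. So for classes of $N$ concepts, some tie-breaking rule for weighted ERM permits $O(\log(NT))$ mistakes with $O(\log N\log T)$ calls. Wu's bound of $\Omega(\sqrt{T\log N})$ mistakes \cite{Wu26} therefore does not extend to all class-dependent rules.

\paragraph{Stronger interfaces.} The proofs of Theorems~\ref{thm:det}(a) and~\ref{thm:rand} never use the form of a query or the consistency of an answer. They apply to any deterministic oracle that knows $C$, keeps state, receives arbitrary messages and returns one member of $C$ or $\bot$ per call. This includes agnostic and weighted ERM. In Theorem~\ref{thm:rand} the oracle may also be randomized.

\paragraph{The gap is as large as possible.} Suppose a family admits at most $\mu$ expected mistakes at every horizon. Following a random branch of a shattered tree shows that its classes have dimension at most $2\mu$. A deterministic learner then has total cost $2^{O(\mu+1)}$ under every rule \cite{AAD23,KS24}. Hence no separation of horizon-free costs is more than exponential.

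\section{Discussion and open problems}
\label{sec:open}

The exponential \emph{mistake} bound for ERM oracles comes from the selection rule. A suitable rule removes it, although no regularizer or prior does. The exponential \emph{total cost} at unbounded horizon comes from the interface and survives every rule. At a finite horizon, a good rule and a randomized learner together reduce the total cost to about $d\log T$. Several questions remain.
\begin{itemize}
\item \textbf{Exact orders.} Close the gap of $(\log\log T)^2$ for $\Rand$ and the gap of $d$ for $\Det$.
\item \textbf{Rules without coding.} Does Theorem~\ref{thm:upper}(a) hold for a deterministic rule that depends only on the version space?
\item \textbf{Unbounded queries.} The hard class in Theorem~\ref{thm:priority} depends on the budget. Does the theorem still hold if only the number of calls is bounded, and not their size?
\end{itemize}

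\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsection*{1. Two known facts}

\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item \cite[Corollary~7]{HLM21}. If $W\ne\varnothing$ has finite Littlestone dimension and $f:X\to\{0,1\}$, then
\[
\inf_p\sup_{x\in X}\Pr_{h\sim p}[h(x)\ne f(x)]=\sup_\mu\inf_{h\in W}\Pr_{x\sim\mu}[h(x)\ne f(x)],
\]
where $p$ and $\mu$ range over finitely supported distributions on $W$ and $X$. (The class $\{h\oplus f:h\in W\}$ has the same dimension as $W$.)
\item There is an absolute constant $\kappa$ with the following property. For every finitely supported distribution $p$ on a class in $\mathcal F_d$, some list of at most $\kappa\min\{2^d,\log(2|X|)\}$ members of its support has average within $1/16$ of $\E_{h\sim p}h(x)$ at every $x$. The first bound is uniform convergence \cite{VC71} for the dual class, whose VC dimension is below $2^{d+1}$ \cite{Ass83}. The second is Hoeffding's inequality with a union bound.
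\end{enumerate}

\subsection*{2. The potential and the committee}

Let $V\in\mathcal F_d$. A \emph{cover} of $V$ is a finite list of nonempty subclasses $W\subseteq V$ with weights $w_W\ge0$ such that $\sum_{W\ni h}w_W\ge1$ for each $h\in V$. Its \emph{mass} is $\sum_Ww_W32^{\Ldim(W)}$. Let $\Psi(V)$ be the infimum of the masses. Clearly $1\le\Psi(V)\le32^d$. Intersecting a cover with a nonempty subclass of $V$ shows that $\Psi$ is monotone.

\begin{lemma}[Committee]
\label{lem:committee}
Every $V\in\mathcal F_d$ contains a list of at most $\kappa\min\{2^d,\log(2|X|)\}$ concepts with the following property. If more than a quarter of the list errs on $(x,y)$ and $V_{x,y}\ne\varnothing$, then $\Psi(V_{x,y})\le0.9\,\Psi(V)$.
\end{lemma}

\begin{proof}
For nonempty $W\subseteq V$, let $f_W(x)$ be a label $y$ maximizing $\Ldim(W_{x,y})$, where $\Ldim(\varnothing)=-1$. The opposite label gives a class of dimension below $\Ldim(W)$. Call $W$ \emph{good} if some finitely supported distribution $p_W$ on $W$ has $\Pr_{h\sim p_W}[h(x)\ne f_W(x)]\le1/16$ for all $x$. Classes of dimension $0$ are singletons and are good.

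If $W$ is not good, (F1) gives a finitely supported $\mu$ such that $\Pr_{x\sim\mu}[h(x)\ne f_W(x)]\ge1/32$ for all $h\in W$. In any cover, replace $W$ by the nonempty classes $W_{x,1-f_W(x)}$ for $x$ in the support of $\mu$, with weights $32\mu(x)w_W$. The result is a cover. Its mass is no larger, because the new classes have smaller dimension. Repeating this finitely often, we obtain a cover by good classes whose mass is $Z\le1.02\,\Psi(V)$.

Put $p=Z^{-1}\sum_Ww_W32^{\Ldim(W)}p_W$, and take the list given by (F2). Suppose more than a quarter of it errs on $(x,y)$. Then $p$ errs with probability above $3/16$. The classes with $f_W(x)=y$ contribute at most $1/16$ to this probability, so those with $f_W(x)\ne y$ carry more than $1/8$ of the mass. Each of the latter loses dimension when intersected with $V_{x,y}$. Hence
\[
\Psi(V_{x,y})\le\Bigl(1-\frac18\cdot\frac{31}{32}\Bigr)Z\le0.9\,\Psi(V).\qedhere
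\]
\end{proof}

For each $V$, fix a shortest nonempty list with this property and extend it periodically to $g_1(V),g_2(V),\dots$. Call an example \emph{decisive} for $V$ if more than a quarter of the list errs on it. Let
\[
k=12\bigl\lceil\kappa\min\{2^d,\log(2|X|)\}\bigr\rceil.
\]
On an example that is not decisive, at most a fraction $\frac14+\frac1{12}=\frac13$ of $g_1(V),\dots,g_k(V)$ errs.

\subsection*{3. The rule}

Identify a finite domain with an initial segment of $\N$. Let $\max S$ be the largest point in the sample $S$, with $\max\varnothing=0$.

\begin{lemma}[Retrieval]
\label{lem:retrieve}
There is a selection rule $\Rstar$ with the following property. For any realizable $S$, after six preliminary calls, the learner can obtain $g_i(C_S)$ with two calls, for any $i$ with $\max S+2i+3\in X$. Each of these queries has $|S|+1$ examples.
\end{lemma}

\begin{proof}
The rule returns $\bot$ on unrealizable queries and a fixed concept on the empty query. Any other query can be written uniquely as $S\cup\{(z,y)\}$ with $z=\max S+u$ and $u\ge1$. Put $V=C_S$. The rule designates a concept in $V$ that depends on $S$ and $u$ but not on $y$. It returns this concept if its value at $z$ is $y$, and otherwise a fixed member of $V_{z,y}$. The designated concepts are as follows.
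\begin{itemize}
\item For $u=1,2,3$ they are three distinct members of $V$, or they exhaust $V$ if $|V|\le2$. Let $G$ be the set of concepts returned on the six queries with $u\le3$. Either $|G|\ge3$ or $G=V$.
\item For $u=2i+2$ with $i\ge1$, the designated concept is $g_i(V)$.
\item For $u=2i+3$ with $i\ge1$ and $|G|\ge3$, two distinct members of $G$ agree at $z$. Let $(h_0,h_1)$ be the lexicographically first such pair. The designated concept is $h_\beta$, where $\beta$ is the value of $g_i(V)$ at $z-1$. If $|G|\le2$, it is any fixed member of $V$.
\end{itemize}
This is a legal function of the query and the class.

The learner finds $G$ with six calls. If $|G|\le2$, it knows $V$ and hence $g_i(V)$. Otherwise it puts $z=\max S+2i+3$, computes $(h_0,h_1)$ and queries $S\cup\{(z,h_0(z))\}$. The answer is $h_\beta$, which reveals $\beta$. The query $S\cup\{(z-1,\beta)\}$ then returns $g_i(V)$.
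\end{proof}

\subsection*{4. The learners}

Each learner keeps the set $S$ of examples on which it has erred. At the start of a \emph{phase} it retrieves some of $g_1(C_S),\dots,g_k(C_S)$. It predicts by their majority until it errs, adds that example to $S$ and begins a new phase. The potential $\Psi(C_S)$ never increases, so by Lemma~\ref{lem:committee} the number of mistakes on decisive examples is at most $5d/\log(10/9)\le33d$.

For (b), retrieve all $k$ concepts. Every mistake is then decisive, so $M\le33d$ and $Q\le(M+1)(2k+6)$.

For (c), do the same, except that the last $2k+3$ points of $X$ are never added to $S$. Their labels are memorized instead, at a cost of at most $2k+3=O(\log|X|)$ further mistakes. All points needed in Lemma~\ref{lem:retrieve} then exist. If $|X|\le2k+3$, memorize everything.

For (a), retrieve $r=\lceil36\ln T\rceil$ concepts in each phase, with fresh independent uniform indices in $[k]$. Condition on the history before the phase. The set $S$ and the remaining examples are then fixed. By Hoeffding's inequality, the majority errs on a given non-decisive example with probability at most $e^{-r/18}\le T^{-2}$. So the phase ends on a non-decisive example with probability at most $1/T$. At most $T$ phases contain a round. Therefore $\E M\le33d+1$ and $\E Q\le(33d+2)(2r+6)$. \qed

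\section{Proof of Theorem~\ref{thm:det}}
\label{app:det}

\subsection*{1. Generic embeddings}

Let $H$ be a finite set of names and $\mathcal A$ a family of subsets of $H$, called types, with $H\in\mathcal A$. Let $X_0$ consist of $m$ blocks of $|\mathcal A|$ points each. An \emph{embedding} is a map $\varphi:X_0\to\mathcal A$ that is a bijection on each block. It defines
\[
c_h(x)=\ind[h\in\varphi(x)],\qquad C_\varphi=\{c_h:h\in H\}.
\]
If several names give the same concept, an oracle answer is recorded under the first of them. For $A\in\mathcal A\setminus\{H\}$, define the set of $2m$ examples
\[
E_\varphi(A)=\{(x,0):\varphi(x)=A\}\cup\{(x,1):\varphi(x)=H\}.
\]
Every $c_h$ with $h\notin A$ is consistent with all of $E_\varphi(A)$.

Fix a deterministic learner and an integer $\tau\ge1$. A \emph{script} $\sigma$ is a list of fewer than $\tau$ labeled points of $X_0$, together with a list of fewer than $\tau$ elements of $H\cup\{\bot\}$. Let $K(\sigma)$ be the set of names in it. Run the learner on the listed examples, and answer its calls from the second list, supplying $c_h$ for the name $h$. If it completes these rounds using exactly these answers, let $F_{\sigma,\varphi}(x)\in\{0,1,\mathrm{call}\}$ be its first action when the next point is $x$. Otherwise put $F_{\sigma,\varphi}\equiv\mathrm{call}$. The function $F_{\sigma,\varphi}$ depends on $\varphi$ only through the vectors $c_h$ with $h\in K(\sigma)$.

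Call $\varphi$ \emph{generic} for the learner if, for every script $\sigma$ and every type $A\ne H$ containing $K(\sigma)$, at least a third of the examples $(x,y)\in E_\varphi(A)$ have $F_{\sigma,\varphi}(x)\ne y$. This definition does not involve the selection rule.

\begin{lemma}[Most embeddings are generic]
\label{lem:generic}
There is an $m$, depending only on $H$, $\mathcal A$ and $\tau$, such that for every deterministic learner a uniformly random embedding is generic with probability at least $1-1/(7\tau)$.
\end{lemma}

\begin{proof}
Fix $\sigma$ and $A$. Each block has two points whose types are $A$ and $H$. Condition on all of $\varphi$ except which of the two has which type. Since $K(\sigma)\subseteq A$, this determines $c_h$ for all $h\in K(\sigma)$, and hence $F_{\sigma,\varphi}$. The remaining choices are independent fair coins, one per block. In each block, the fraction of the two examples with $F_{\sigma,\varphi}(x)\ne y$ has mean at least $1/2$. By Hoeffding's inequality, the overall fraction is below $1/3$ with probability at most $e^{-m/18}$. The number of pairs $(\sigma,A)$ is at most $\tau^2(2m|\mathcal A|)^\tau(|H|+1)^\tau|\mathcal A|$, which is polynomial in $m$. A union bound finishes the proof.
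\end{proof}

\subsection*{2. Deterministic learners}

Let $|H|=n=2^d$, let $\mathcal A$ contain all subsets of $H$, and take $m$ from Lemma~\ref{lem:generic} with $\tau=n$. Let $\mathcal D_d$ be the family of all classes $C_\varphi$. Each has $2^d$ concepts, so it lies in $\mathcal F_d$.

Fix a rule, a deterministic learner and an embedding that is generic for it. Put $T'=\min\{T,n\}$. We construct the sequence while simulating the interaction, and stop once $T'$ rounds or $T'$ calls have occurred. At the start of a round, let $K$ be the set of names returned so far. Fewer than $n$ calls have been made, so $K\ne H$. By genericity, some example in $E_\varphi(K)$ makes the learner call or err in this round. Present that example.

When we stop, $M+Q\ge T'$. The sets $K$ that were used form an increasing chain of proper subsets of $H$. A name outside the last of them is consistent with every example presented, and we take it as the target. Extend the sequence arbitrarily to length $T$. Since the learner and the rule are deterministic, their interaction on this fixed instance begins with the simulated one. This proves (a).

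\subsection*{3. The randomized learner}

The learner draws $z_1,\dots,z_d$ independently and uniformly from $X_0$, and puts $Z_j=\{(z_1,1),\dots,(z_j,1)\}$ for $0\le j\le d$. It starts with $j=d$. To obtain a concept, it queries $Z_j$ together with all examples seen so far. On $\bot$ it decreases $j$ and tries again. It predicts with the returned concept until that concept errs, and then obtains another. The answer at $j=0$ is never $\bot$, so $Q\le d+1+M$.

Let the \emph{height} of $h$ be the largest $j\le d$ such that $c_h$ is consistent with $Z_j$. A uniform point has a uniform type. So the heights are independent, and each is at least $j$ with probability $2^{-j}$. Every concept causes at most one mistake. The expected number of names of height $d$ is $1$, which bounds the expected number of mistakes made while $j=d$.

Now let $j<d$. List the names in decreasing order of the time of their first error on the fixed sequence, with those that never err first and ties broken in a fixed way. When the learner reaches the value $j$, every name of height above $j$ has already erred. A concept used at this value therefore has height exactly $j$, and precedes all names of greater height in the list. Among the names of height at least $j$, each has greater height with probability $1/2$, independently. The expected number of concepts that can be used at this value is thus at most $\sum_{i\ge1}2^{-i}=1$.

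Summing over $j$ gives $\E M\le d+1$, and hence $\E Q\le2d+2$. The argument did not depend on the rule. \qed

\section{Proof of Theorem~\ref{thm:rand}}
\label{app:rand}

\subsection*{1. Names, cells and traps}

Fix integers $b\ge2$ and $\ell,D\ge1$. Put
\[
L=b^\ell,\qquad P_j=b^{\ell-j}\quad(0\le j\le\ell),\qquad B=3\ell bL.
\]
There is a \emph{slot} $(s,j)$ of $b^j$ bits for each $s\in[D]$ and $j\in[\ell]$. A name is an assignment of bits to all slots. Let $H$ be the set of names, and draw the target name $w\in H$ uniformly.

Time is divided into $D$ \emph{epochs} of $L$ \emph{steps}. Each step will consist of many rounds. During epoch $s$, the bits of $w$ in slot $(s,j)$ are \emph{released} one at a time, at the beginning of steps $1,1+P_j,1+2P_j,\dots$. At a step of epoch $s$, a name is \emph{$0$-alive} if it agrees with $w$ on all slots of earlier epochs. It is \emph{$j$-alive} if it also agrees with the released bits of the slots $(s,1),\dots,(s,j)$. Let $G_s$ be the set of $0$-alive names in epoch $s$.

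Define sets of slots
\[
J(s,r)=\{(s',j')\in[D]\times[\ell]:\ s'<s\ \text{ or }\ s'+j'\le r\}.
\]
For $0\le j\le\ell$, an \emph{$(s,j)$-cell} is the set of all names with prescribed contents on $J(s,s+j)$. Thus $G_s$ is an $(s,0)$-cell. The slots of $J(s,s+j)\setminus J(s,s)$ hold at most $\sum_{j'\le j}(j-j'+1)b^{j'}\le4b^j$ bits. So $G_s$ is partitioned into at most $2^{4b^j}$ cells of kind $(s,j)$.

For $j\ge1$, give each of these cells the \emph{price} $b^j$. Such a cell fixes the slots $(s,1),\dots,(s,j)$, so either all or none of its names are $j$-alive. In the second case we call it \emph{dead}. A \emph{trap} of a step in epoch $s$ is the union of $H\setminus G_s$ with a collection of dead cells of total price at most $B$. No trap contains $w$, and the traps of a step are determined by the bits released so far. Let $\mathcal A$ consist of $H$ and all traps, over all steps and all values of $w$.

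\begin{lemma}[Length]
\label{lem:length}
For each $w$, the number of traps summed over all steps is at most $D2^{6B}$.
\end{lemma}

\begin{proof}
The sum of $2^{-5\,\mathrm{price}(\Gamma)}$ over the priced cells $\Gamma$ of one epoch is at most $\sum_{j\ge1}2^{-b^j}<1/2$. Hence the number of collections of total price at most $B$ is at most
\[
2^{5B}\prod_\Gamma\bigl(1+2^{-5\,\mathrm{price}(\Gamma)}\bigr)\le2^{5B+1}.
\]
There are $DL$ steps, and $2L\le2^B$.
\end{proof}

\begin{lemma}[Dimension]
\label{lem:dim}
For every embedding $\varphi$ of $\mathcal A$, we have $\Ldim(C_\varphi)\le3(2D+\ell)\log(2R)$, where $R=3\ell L+1$. If $D=\ell=1$, then $\Ldim(C_\varphi)\le1+\lfloor\log(3b)\rfloor$.
\end{lemma}

\begin{proof}
We describe learners that know $\varphi$. Every price is at least $b$, so membership in a trap is a Boolean function of membership in at most $R$ cells, counting $G_s$. Fix such \emph{defining cells} for each trap. The type $H$ needs none.

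The learner keeps a list of weighted sets of names, initially $H$ with weight $1$. At a point of type $A$, each set $V$ votes for the label that a name would have if it lay in exactly those defining cells of $A$ that contain $V$. The learner follows the weighted majority. After a mistake, it replaces each $V$ that voted wrongly by the nonempty sets $V\cap\Gamma$, where $\Gamma$ ranges over the defining cells that do not contain $V$. Each new set gets a fraction $1/(2R)$ of the weight of $V$. The total weight is thereby multiplied by at most $3/4$. If $V$ contains the target and voted wrongly, one of the new sets contains the target.

Every listed set consists of the names with prescribed contents on some $J(s,r)$ with $s\le D$ and $r\le D+\ell$, starting from $J(1,1)=\varnothing$. This follows from
\[
J(s,r)\cup J(s',r')=J(\max\{s,s'\},\max\{r,r'\}).
\]
Each replacement gives a nonempty proper subset, so it increases $s$ or $r$. Hence all weights are at least $(2R)^{-(2D+\ell)}$. The list is never empty, so $(3/4)^M\ge(2R)^{-(2D+\ell)}$, which gives the first bound.

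If $D=\ell=1$, every trap has at most $3b$ names. Predict $0$ on traps and $1$ on type $H$. The first mistake leaves at most $3b$ candidates, to which we apply halving.
\end{proof}

\subsection*{2. The hard distribution}

Assume $T\ge D2^{6B}$. Take $m$ from Lemma~\ref{lem:generic} with $\tau=T$, and draw an embedding $\varphi$ uniformly and independently of $w$. The class is $C_\varphi$ and the target is $c_w$. Each step has one round for each of its traps, in a fixed order. In the round of trap $A$, the example is drawn uniformly from $E_\varphi(A)$ with fresh randomness. Pad the sequence to length $T$ with points of type $H$. All labels agree with $c_w$, and the distribution does not depend on the learner.

Fix a rule and a randomized learner. Expectations are over the instance and all coins, and we may assume $\E Q<\infty$. A name is \emph{known} once the oracle has returned it. Call a step \emph{bad} if none of its traps contains all the names known at its beginning.

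\begin{lemma}[Few bad steps]
\label{lem:bad}
The expected number of bad steps is at most $2\,\E Q$.
\end{lemma}

\begin{proof}
At a given step, define
\[
\chi(h)=\ind[h\text{ is $\ell$-alive}]+\frac1B\sum_{j=1}^\ell b^j\,\ind[h\text{ is $(j-1)$-alive}].
\]
Suppose the sum of $\chi$ over the known names is below $1$. Then no known name is $\ell$-alive. For each known name in $G_s$, take the least $j$ for which it is not $j$-alive. Its $(s,j)$-cell is dead and has price $b^j\le B\chi(h)$. These cells have total price at most $B$, so together with $H\setminus G_s$ they form a trap containing all known names. Thus the sum is at least $1$ at every bad step. It remains to show that each call contributes at most $2$ in expectation to these sums, taken over all later steps.

Let $h$ be returned during some step. Condition on $\varphi$, the coins of the learner and of the oracle (if it has any), the released bits, and the interaction up to the end of that step. The unreleased bits of $w$ remain independent and fair, because the examples so far were generated from the released bits only.

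For $j\ge1$, one bit of a slot $(\cdot,j)$ is released every $P_j$ steps, also across the boundaries between epochs. To be $j$-alive at a later step, $h$ must agree with all such bits released in the meantime. So the expected number of later steps at which $h$ is $j$-alive is at most
\[
(P_j-1)+P_j\bigl(\tfrac12+\tfrac14+\cdots\bigr)=2P_j-1.
\]
For $j=\ell$ this equals $1$. If $h$ was returned in epoch $s$, it is $0$-alive in epoch $s+1+i$ with probability at most $2^{-i}$. So it is $0$-alive for at most $3L=3P_0$ later steps in expectation. The expected contribution of the call is therefore at most
\[
1+\frac1B\sum_{j=1}^\ell b^j\cdot3P_{j-1}=1+\frac{3\ell bL}{B}=2.\qedhere
\]
\end{proof}

\begin{lemma}[Cost]
\label{lem:cost}
$\E[M+Q]\ge DL/7$.
\end{lemma}

\begin{proof}
Call a round \emph{exposed} if fewer than $T$ calls precede it and its trap contains all names known at its beginning. On every run,
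\[
DL\le Q+\#\{\text{bad steps}\}+\#\{\text{exposed rounds}\}.
\]
This is clear if $Q\ge T$. Otherwise, every step that is not bad and contains no call has an exposed round.

Condition on $\varphi$, $w$, all coins and the examples before a given round. With its coins fixed, the learner is deterministic. If $\varphi$ is generic for it and the round is exposed, then the round contains a call or a mistake with probability at least $1/3$. The embedding fails to be generic with probability at most $1/(7T)$. So the expected number of exposed rounds is at most $3\,\E[M+Q]+1/7$. With Lemma~\ref{lem:bad} this gives $DL\le6\,\E[M+Q]+1/7$, and the claim follows.
\end{proof}

The distribution has finite support, so the same bound holds on some fixed instance.

\subsection*{3. Choice of parameters}

For (a), let $b=2$, let $\ell\ge1$ be the largest integer with $72\ell2^\ell\le\log T$, and let $D=\lfloor d/(36\ell)\rfloor$. Since $\ell\le\log\log T$, the hypothesis on $d$ gives $D\ge\ell$. Also $2R\le2^{4\ell}$, so Lemma~\ref{lem:dim} gives
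\[
\Ldim(C_\varphi)\le12\ell(2D+\ell)\le36\ell D\le d.
\]
The horizon suffices, because $D2^{6B}=D2^{36\ell2^\ell}\le\sqrt T\cdot\sqrt T$. Maximality of $\ell$ gives $L>\log T/(288\ell)$, and $D\ge d/(72\ell)$. Lemma~\ref{lem:cost} now gives $\E[M+Q]=\Omega(d\log T/\ell^2)$.

For (b), let $D=\ell=1$ and $b=2^{d-2}$. The dimension is at most $1+\lfloor\log(3b)\rfloor=d$. The horizon suffices, because $6B=18b^2\le2\cdot4^d$. Lemma~\ref{lem:cost} gives $\E[M+Q]\ge b/7=2^d/28$. \qed

\section{Proof of Theorem~\ref{thm:priority}}
\label{app:priority}

\subsection*{1. Removing advice}

Let $\mathcal L$ be a family of $n$-element subsets of a finite set $H$, and let $(Z_e)_{e\in\mathcal L}$ be independent random variables with finite ranges. For $v\in e$, let $Z_e^v$ be a function of $Z_e$. The \emph{record} of $v$ is $(Z_e^v)_{e\ni v}$. The \emph{advice} $\theta$ is a random variable with at most $\Lambda$ values, correlated with $(Z_e)$ in any way.

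A \emph{test} is a deterministic procedure that receives $e$ and a value of the advice, adaptively reads the records of a set $W$ of at most $\rho$ names, and outputs a function $g$ from the range of $Z_e$ to $[-1,1]$. We require that $g$ always has mean zero under the law of $Z_e$ conditioned only on the observed values $(Z_e^v)_{v\in W\cap e}$.

\begin{lemma}[Advice does not bias tests]
\label{lem:advice}
For every test, and for $e\in\mathcal L$ uniform and independent of all other variables,
\[
|\E\,g(Z_e)|\le2^{\rho+n}\sqrt{2\ln(2\Lambda)/|\mathcal L|}.
\]
\end{lemma}

\begin{proof}
Let $U$ be an independent uniformly random subset of $H$. For each $e$ and each fixed value $\vartheta$ of the advice, run the test on $(e,\vartheta)$ and put
\[
Y_e(\vartheta)=2^{|W\cup e|}\,\ind[\,W\subseteq U,\ U\cap e=W\cap e\,]\,g(Z_e).
\]
The event in brackets has probability $2^{-|W\cup e|}$ over $U$. So averaging $Y_e(\vartheta)$ over $U$ gives $g(Z_e)$, and
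\[
|\E\,g(Z_e)|\le\E\max_\vartheta\Bigl|\frac1{|\mathcal L|}\sum_eY_e(\vartheta)\Bigr|.
\]

Condition on $U$ and the records of its members. The variables $Z_e$ remain independent, each being conditioned on $(Z_e^v)_{v\in U\cap e}$. For fixed $\vartheta$ the event in brackets is now determined, since we can run the test until it ends or asks for a name outside $U$. When the event holds, $W$ and $g$ are determined too, and $g(Z_e)$ has mean zero because $U\cap e=W\cap e$. Thus, for each $\vartheta$, the $Y_e(\vartheta)$ are independent, centered and bounded by $2^{\rho+n}$. The claim follows from the standard bound on the expected maximum of $2\Lambda$ sub-Gaussian variables.
\end{proof}

\subsection*{2. The random class}

Put $k=\min\{T,2^{d-2}\}-1$ and $\delta=1/(60q^2)$. Choose $n\ge2$ with $(1-\delta^k)^n\le1/30$. Let $p>n$ be prime. Below, $o(1)$ refers to $p\to\infty$ with all other parameters fixed.

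The names are $H=[n]\times\mathbb F_p$. The family $\mathcal L$ consists of the $p^2$ \emph{lines} $\{(i,\alpha i+\beta):i\in[n]\}$ with $\alpha,\beta\in\mathbb F_p$. Two lines share at most one name, and each name lies on $p$ lines. Each line $e$ has its own part $X_e$ of the domain, made of blocks $X_{e,0},\dots,X_{e,k}$ of $30q^2$ points each.

The variable $Z_e$ consists of the following independent choices:
\begin{itemize}
\item a uniform point $x_{e,s}\in X_{e,s}$ for each $0\le s\le k$;
\item fair labels $y_{e,1},\dots,y_{e,k}$, with $y_{e,0}=1$;
\item for each $v\in e$, a fair bit $a(e,v)$ and a \emph{level} $\lambda(e,v)\in[k+1]$, where $\Pr[\lambda(e,v)>s]=\delta^s$ for $0\le s\le k$.
\end{itemize}
For $e\ni v$, define
\[
c_v(x_{e,s})=\begin{cases}y_{e,s},&s<\lambda(e,v),\\ a(e,v),&s=\lambda(e,v),\\0,&s>\lambda(e,v),\end{cases}
\]
and let $c_v$ vanish at all other points. Let $C=\{c_v:v\in H\}$. Since $c_v(x_{e,0})=\ind[v\in e]$, distinct names give distinct concepts.

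We have $\Ldim(C)\le d$. Indeed, a learner that knows $C$ can predict $0$ until its first mistake, which reveals a line $e$ containing the target. The names in $e$ have at most $2k+1$ distinct restrictions to $X_e$, so halving makes at most $\lfloor\log(2k+1)\rfloor\le d-2$ mistakes on $X_e$. Elsewhere the learner keeps predicting $0$, and one more mistake identifies the target.

Choose a uniform line $e$ and present $(x_{e,0},y_{e,0}),\dots,(x_{e,k},y_{e,k})$. Pad to length $T$ by repeating the first example. The sequence is realizable if some $v\in e$ has level $k+1$, which happens with probability at least $29/30$. We may assume that the learner respects its budget and makes its predictions on all transcripts, including inconsistent ones.

\subsection*{3. Simulating the learner}

Fix $t\in[k]$ and the learner's coins. For \emph{every} line $e'$, condition on the following data, which we call \emph{public}: the points $x_{e',s}$ with $s\le t$, the labels $y_{e',s}$ with $s<t$, and the set of names of level below $t$ together with their levels and bits. The variables $Z_{e'}$ remain independent.

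Call $v\in e'$ \emph{open} in $e'$ if its level is at least $t$, and \emph{deep} if its level exceeds $t$. Independently of the rest of $Z_{e'}$, an open name is deep with probability $\delta$, and has level $t$ and a given bit with probability $(1-\delta)/2$. Let $Z_{e'}^v$ consist of the restriction of $c_v$ to $X_{e'}$ and the indicator that $v$ is deep. The record of $v$ then determines $c_v$. Let the advice be the oracle's first $q$ orders, regarded as orders on $H$, so that $\Lambda\le((np)!)^q$.

Given $e$, the advice and the public data, we simulate the learner up to its prediction $\hat y$ on $x_{e,t}$. No record is read twice. The simulation \emph{aborts} if it reads a deep name of $e$. It answers the $i$th query $S$ as follows.
\begin{enumerate}[leftmargin=2em]
\item Read the records of all names on the lines $e'\ne e$ for which $S$ has a point in $X_{e'}$. Every unread name now vanishes on the points of $S$ outside $X_e$. So the consistency with $S$ of every name is known, except for the unread open names of $e$.
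\item Those exceptional names that have level $t$ and bit $a$ all take the same known values on the points of $S$. If these values are consistent with $S$ for some $a\in\{0,1\}$, fix one such $a$. Otherwise treat all exceptional names as inconsistent.
\item Scan the names in the order $\prec_i$. If $a$ was fixed, read each exceptional name when it is reached. Call such a read a \emph{trial}, and call it \emph{successful} if the name has level $t$ and bit $a$. Stop at the first consistent name $v$, read its record if necessary, and return $c_v$. If there is none, return $\bot$.
\end{enumerate}
Say that the simulation has a \emph{hit} if some query contains a point $x_{e,s}$ with $s>t$. Away from these points, a deep name has the same values on $X_e$ as a name of level $t$ and bit $y_{e,t}$. So if there is no hit, step~2 discards only inconsistent names. If there is neither an abort nor a hit, the simulation therefore equals the real interaction.

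The simulation reads at most $\rho=q(qn+n+1)$ records. Since $\ln\Lambda=O(p\ln p)$ and $|\mathcal L|=p^2$, the bound in Lemma~\ref{lem:advice} is $o(1)$, uniformly in the conditioning.

\subsection*{4. Four tests}

Each test below runs the simulation up to a specified moment. It outputs $0$ if that moment never comes.

For $i\le n$, stop just before the $i$th trial and output $\ind[\text{it is successful}]-(1-\delta)/2$. A successful trial ends its scan, so there are at most $q$ of them. Summing Lemma~\ref{lem:advice} over $i$ shows that the expected number of trials is at most $3q+o(1)$.

For $i\le n$, stop just before the $i$th read of an open name of $e$ and output $\ind[\text{it is deep}]-\delta$. Apart from trials, such reads occur only in step~1. There are at most $q^2$ of those, since every other line meets $e$ at most once. Summing over $i$ gives
\[
\Pr[\text{abort}]\le\delta(q^2+3q)+o(1)\le\tfrac1{15}+o(1).
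\]

Now stop at the end of a simulation that did not abort. The observed values $Z_e^v$ belong to names that are not deep. Conditioning on them leaves $y_{e,t}$ and the points $x_{e,s}$ with $s>t$ uniform. At most $q^2$ points were queried, so under this conditional law a hit has probability $\eta\le1/30$. The tests $\ind[\text{hit}]-\eta$ and $\ind[\hat y\ne y_{e,t}]-\frac12$ give
\[
\Pr[\text{no abort, hit}]\le\tfrac1{30}+o(1),\qquad
\Pr[\text{no abort},\ \hat y\ne y_{e,t}]\ge\tfrac7{15}-o(1).
\]
The real learner therefore errs on $x_{e,t}$ with probability at least $13/30-o(1)$.

Average over the conditioning, sum over $t\in[k]$, and discard the unrealizable sequences. For large $p$ this gives
\[
\E\bigl[M\cdot\ind[\text{the sequence is realizable}]\bigr]\ge k\bigl(\tfrac{13}{30}-\tfrac1{30}-o(1)\bigr)\ge\tfrac k3.
\]
Hence some fixed class and realizable sequence have $\E M\ge k/3$, where the expectation is over the randomness of the learner and the oracle. \qed

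\begin{thebibliography}{99}
\small

\bibitem{AAA09} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder and J.~Naor. The online set cover problem. \emph{SIAM J. Comput.} 39(2), 2009.

\bibitem{AAD23} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis and M.~Fishelson. Online learning and solving infinite games with an ERM oracle. COLT 2023.

\bibitem{Ass83} P.~Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier} 33(3), 1983.

\bibitem{AHR25} I.~Attias, S.~Hanneke and A.~Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. NeurIPS 2025. arXiv:2506.00135.

\bibitem{AHR26} I.~Attias, S.~Hanneke and A.~Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

\bibitem{BCG96} N.~Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan and C.~Tamon. Oracles and queries that are sufficient for exact learning. \emph{J. Comput. Syst. Sci.} 52(3), 1996.

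\bibitem{CM26} Z.~Chase and I.~Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.

\bibitem{DSBS15} A.~Daniely, S.~Sabato, S.~Ben-David and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{J. Mach. Learn. Res.} 16, 2015.

\bibitem{DN26} I.~Doron-Arad and J.~Naor. A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.

\bibitem{Sub26} A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

\bibitem{HLM21} S.~Hanneke, R.~Livni and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT 2021. arXiv:2102.01646.

\bibitem{KS24} A.~Kozachinskiy and T.~Steifer. Simple online learning with consistent oracle. COLT 2024.

\bibitem{Li26} X.~Li. An exponential deterministic--randomized gap in ERM-oracle complexity for thresholds on an unknown order. arXiv:2609.10196, 2026.

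\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

\bibitem{NR78} J.~Ne\v{s}et\v{r}il and V.~R\"odl. On a probabilistic graph-theoretical method. \emph{Proc. Amer. Math. Soc.} 72, 1978.

\bibitem{Unr07} D.~Unruh. Random oracles and auxiliary input. CRYPTO 2007.

\bibitem{VV86} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.

\bibitem{VC71} V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16(2), 1971.

\bibitem{Wu26} C.~Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

\end{thebibliography}

\end{document}
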